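# Call Admission Control for Advance Reservations with Alternatives in Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

In general call admission (GCA), every call lists alternatives, each with its own endpoints, bandwidth, time interval and profit. The network accepts at most one alternative per call and routes it on one path for its whole duration. The problem is studied in meshes of side length $n$ and fixed dimension $d$. For unit edge capacities, randomized algorithms are given with constant approximation ratio if $d\ge3$ and with ratio $O(\log^* n)$ if $d=2$. Bandwidths, durations, profits and the number of alternatives are unrestricted. For $d\ge3$ and capacities in $[1,R]$, ratio $1+\delta$ is achieved if all bandwidths are below a constant that depends only on $d$, $R$ and $\delta$. The ratios are measured against the natural linear programming relaxation. They also hold on-line, against the expected optimum, if calls are drawn independently from known distributions and start on arrival.

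## 1 Introduction

A network that takes reservations in advance must pack its calls in space and in time. A long reservation meets many different sets of other calls, and its path has to be compatible with all of them. Alternatives add a further difficulty, because they couple decisions about distant places and times.

Erlebach [Erl02] introduced this problem and gave a constant-factor approximation for stars with unit capacities. For trees and trees of rings, he obtained constant ratios when all calls overlap in time. He asked for constant ratios for the general problem in larger networks, and whether linear programming rounding extends to other topologies. We show that in meshes of fixed dimension at least three, time and alternatives together cost only a constant factor. In the two-dimensional mesh they cost at most $O(\log^* n)$.

### 1.1 Preliminaries and Problem Definitions

The *mesh* has node set $\{1,\dots,n\}^d$, where $n,d\ge2$. Two nodes are adjacent if they differ by one in exactly one coordinate. Edge $e$ has capacity $B(e)$. Distances are measured in the maximum norm, and logarithms have base 2.

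A *call* is a finite set of *instances*. Instance $i$ has distinct endpoints $u_i,v_i$, a bandwidth $b_i>0$, a profit $p_i\ge0$, and an interval $[t_i,f_i)$ during which it is *active*. A solution of GCA accepts at most one instance of each call and assigns it a path between its endpoints. At every time, the active accepted instances that use an edge $e$ must have total bandwidth at most $B(e)$. The total profit is to be maximized.

In *unit-GCA*, all capacities are 1 and all bandwidths are at most 1. The case where all instances overlap in time is *batch call admission* (BCA). A randomized *$\alpha$-approximation algorithm* runs in polynomial time, always returns a feasible solution, and has expected profit at least $1/\alpha$ times the optimum.

### 1.2 Motivation

Meshes and tori are standard interconnection networks of parallel computers, where resources are commonly booked ahead. They also raise a problem that stars do not. A long path crosses many edges, so independent rounding almost surely overloads one of them, unless bandwidths are logarithmically small. The conflicts must be repaired by rerouting, and each repair must remain valid for the lifetime of the call.

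### 1.3 Summary of Results

Table 1 lists our ratios next to the known ones. Ours do not depend on the number of calls, the time horizon, or the range of durations and profits. Those for unit-GCA also hold for tori. We know of no earlier sublogarithmic ratio for unit-GCA in meshes of any dimension $d\ge2$.

*Table 1: Approximation ratios. New results are in bold; they are randomized and assume fixed $d$.*

| network | problem | ratio |
|---|---|---|
| star | unit-GCA | 10 [Erl02] |
| tree | unit-GCA without alternatives | logarithmic [LNO02] |
| mesh, $d=2$ | edge-disjoint paths (no time, no alternatives) | $O(1)$ [KT95] |
| mesh, $d=2$ | unit-GCA | **O(log\* n)** |
| mesh, $d\ge3$ | unit-GCA | **O(1)** |
| mesh, $d\ge3$ | GCA, capacities in $[1,R]$, $b_i\le\beta(d,R,\delta)$ | **1 + δ** |

The algorithm samples paths from a fractional solution and reserves a sparse set of mesh lines for each length scale. For $d\ge3$, a call uses the lines of a scale as a bypass only where it has met congestion at the scale below. One path can disturb about $r$ locations in a cube of side $r$, while the cube has room for about $r^{d-1}$ bypasses. This difference makes large congested regions very unlikely.

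### 1.4 Related Work

GCA on a single link has a 5-approximation [BBF+01]. Lewin-Eytan, Naor and Orda [LNO02] treated advance reservations in lines, rings and trees. On a line, with unit bandwidths and without alternatives, GCA is the weighted independent set problem for rectangles. A constant integrality gap for that problem was recently obtained by Gajjala, Raman and Ray, extending work of Zerbib (see [Zer26]).

The closest earlier work is the constant-factor approximation of Kleinberg and Tardos [KT95] for edge-disjoint paths in the two-dimensional mesh, which improved on logarithmic ratios such as that of [AR95]. Splitting the time axis recursively reduces GCA without alternatives to BCA, but loses a factor logarithmic in the number of calls. Against an adversary, on-line call admission in that mesh has competitive ratio $\Omega(\log n)$ [AGLR94].

We use several known ideas:

- Randomized rounding of flows is from [RT87].
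- The use of submeshes as crossbars at several scales is from [KT95, Rab96].
- Our reserved lines resemble the catch-up tracks of [OR97].
- Routing through a random intermediate node is from [VB81].
- Lemma 5 is a variant of the tail bound for read-$k$ families [GLSS15].
- The on-line corollary follows the usual passage from on-line contention resolution to prophet inequalities [FSZ16].

## 2 A Rounding Scheme for Meshes

We describe the scheme for unit-GCA. Put
$$\theta=\frac1{40(d+1)},\qquad \Lambda=8d,\qquad H=\lceil 54\Lambda/\theta\rceil,\qquad h_j=H4^j .$$
A sampling rate $\varepsilon\le1/2$ is chosen later. The letter $C$ denotes constants that may change from line to line, and $C_j$ may also depend on $j$. They never depend on $n$, on $\varepsilon$ or on the calls.

### 2.1 Linear Programming Relaxation

There is a variable $x_{iP}\ge0$ for each instance $i$ and each simple path $P$ between its endpoints:
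$$\max\sum_{i,P}p_ix_{iP}$$
subject to
$$\sum_{i\in c}\sum_P x_{iP}\le1\quad\text{for each call }c,\qquad \sum_{i\text{ active at }t}\ \sum_{P\ni e}b_ix_{iP}\le B(e)\quad\text{for all }e,t.$$
Only starting times $t$ need be considered. An optimal solution with polynomial support is found from the edge-flow formulation by path stripping. Its value bounds the optimum from above. Write $x_i=\sum_Px_{iP}$.

We toss a fair coin and keep either the instances with $b_i\le1/2$ or those with $b_i>1/2$. In the second case we raise all bandwidths to 1. Each edge then carries fractional load at most 2. So each node carries fractional load at most $4d=\Lambda/2$ at any time.

### 2.2 Shortcutting the Paths

A walk is a sequence of nodes, and its indices are called *positions*. We first prevent a path from spending too long in a small region.

**Lemma 1.** *A polynomial-time randomized procedure turns each path $P$ into a walk $W$ with the same endpoints, such that the following hold.*

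1. *$W$ has at most $Cr\log^2(2r)$ positions in any cube of side $r\ge1$.*
2. *For every node $v$ and time $t$,*
$$\sum_{i\text{ active at }t}\sum_P b_ix_{iP}\,\mathbf E[\text{number of positions of }W\text{ at }v]\le\Lambda.$$
*The analogous load of an edge exceeds its original value by at most $4d\Lambda/H$.*

*Proof.* Process the dyadic cubes, intersected with the mesh, from the largest to the smallest. The largest contains the whole mesh. For a cube $Q$ of side $r=2^s$, let $T=Hr(s+1)^2$.

Suppose the current walk has more than $2T+2dr$ positions in $Q$. Choose one of the first $T$ of them, one of the last $T$, and a node $y\in Q$, uniformly and independently. Replace the part between the two positions by the dimension-ordered paths from their nodes to $y$.

At most $2T+2dr$ positions in $Q$ remain, and no position is added outside $Q$. Hence the bounds already obtained for other cubes persist. Any cube of side $r$ is covered by $2^d$ dyadic cubes of side less than $2r$, which gives (1).

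For (2), assume that the node loads are at most $\Lambda$ so far. The bandwidth of new dimension-ordered paths starting at a given node $u$ is then at most $2\Lambda/T$ in expectation. Such a path visits $z$ while changing coordinate $a$ only if $u$ agrees with $z$ after coordinate $a$ and $y$ agrees with $z$ before coordinate $a$. Summed over $u\in Q$, the probability of this is at most $r$.

So scale $s$ adds at most $2dr\Lambda/T=2d\Lambda/(H(s+1)^2)$ to the load of any node or edge. The sum over all scales is at most $4d\Lambda/H\le\Lambda/2$, which also justifies the assumption. ∎

### 2.3 Gates and Links

The scheme uses two increasing sequences of integers, $1=\ell_0<\ell_1<\cdots$ and $1=\rho_0<\rho_1<\cdots$. Each $\ell_j$ divides $\ell_{j+1}$, and $h_j\le\rho_j\le\ell_j$ for $j\ge1$. Their values are given in Sections 3 and 4. Let $J$ be the largest $j$ with $\rho_j\le n$, and let $L=J+1$. The *levels* are $0,\dots,J$.

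**Colors.** Choose $\sigma\in\{0,\dots,4d-1\}$ uniformly. A number $z\in\{1,\dots,n\}$ has color 0 unless $z+\sigma=4dy$ for an integer $y$. In that case:

- If $y$ is even, the color is the exponent of the largest power of 2 dividing $y$.
- If $y$ is odd, the color is the $k\in\{1,\dots,2L\}$ with $k\equiv(y+1)/2\pmod{2L}$.

The *home color* of level 0 is 0. For $j\ge1$, the home color of level $j$ is $2j-1$, and its *detour color* is $2j$.

**Blocks.** For $j\ge1$, partition $\{1,\dots,n\}$ into intervals, the *level-$j$ blocks*, with lengths between $\rho_j$ and $2\rho_j$. Color $k\ge1$ contains a residue class modulo $8d2^k$. So each of the two colors of level $j$ fills at least a $1/h_j$ fraction of every level-$j$ block. The level-0 blocks are intervals of length one or two that contain exactly one number of color 0.

**Gates.** For a node $v$, the *gate* $G_j(v)$ is a product of $d$ sets. Its $a$-th factor consists of the home-colored numbers in the level-$j$ block containing $v_a$. Thus $G_0(v)$ is a single node, and this node is $v$ if all coordinates of $v$ have color 0.

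**Steps.** A *step* $s$ in direction $a$ starts from a product set $X_1\times\dots\times X_d$ and replaces $X_a$ by a set $X_a'$. It has $N(s)=\prod_{k\ne a}|X_k|$ *tracks*. A track is obtained by fixing each other coordinate $k$ to a value in $X_k$ and letting coordinate $a$ range over the smallest interval containing $X_a\cup X_a'$. Two steps *interfere* if a track of one shares an edge with a track of the other.

**Links.** A *link* is a sequence of steps that leads from one gate to another. There are three kinds, each *anchored* at a node $v$.

- The *ramp* of level $j\ge1$ leads from $G_{j-1}(v)$ to $G_j(v)$. It replaces the factors in the order $1,\dots,d$. It may be traveled in either direction.
- A *bypass* of level 0 is the single step from $G_0(v)$ to $G_0(v')$, where $v'$ is adjacent to $v$.
- A *bypass* of level $j\ge1$ leads from $G_j(v)$ to $G_j(v')$, where $v'$ is within distance $\ell_j$ of $v$. It first replaces factor 2 by the detour-colored numbers in the level-$j$ block of $v_2'$. It then replaces every other factor by that of $G_j(v')$. Finally it replaces factor 2 by that of $G_j(v')$.

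**Lemma 2.** *The tracks of a level-$j$ link lie within distance $3\ell_j$ of its anchor. Two steps can interfere only in the following cases.*

1. *They have the same direction and belong to ramps of the same level.*
2. *They belong to bypasses of the same level.*
3. *One is the first step of a level-1 ramp, and the other is a level-0 bypass.*
4. *We have $d=2$, one is the last step of a ramp, and the other belongs to a bypass of the same level.*

*Proof.* The distance bound follows from the block lengths. Interfering steps have the same direction and the same colors in the other coordinates.

In step $a$ of a level-$j$ ramp, the coordinates before $a$ have the home color of level $j$, and those after $a$ have the home color of level $j-1$. The first and last steps of a bypass of level $j\ge1$ have direction 2 and only the home color of level $j$. Its other steps involve the detour color of level $j$. A level-0 bypass involves only color 0.

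For $d\ge3$, the ramp step in direction 2 involves two different home colors, so it meets no bypass. Comparing the remaining patterns gives the list. ∎

### 2.4 Admission and Routing

A *candidate* consists of an instance, a walk $(w_0,\dots,w_m)$ for it, and an offset $\varphi\in\{0,\dots,\ell_J-1\}$. A position $k$ is a *level-$j$ mark* if $k\equiv\varphi\pmod{\ell_j}$. The part of the walk between two consecutive level-$j$ marks is a *level-$j$ segment*, anchored at its first node.

The candidate has a level-$j$ bypass between the ends of each level-$j$ segment. For $j\ge1$, it also has a level-$j$ ramp at each level-$j$ mark.

Let $\alpha_j$ and $\omega_j$ be the first and last level-$j$ marks, and let $g$ be the highest level that has a mark. The *spine* of the candidate has three parts:

1. For $j=0,\dots,g-1$, it follows the level-$j$ segments from $\alpha_j$ to $\alpha_{j+1}$ and then climbs the level-$(j+1)$ ramp.
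2. It follows the level-$g$ segments from $\alpha_g$ to $\omega_g$.
3. It descends symmetrically through $\omega_{g-1},\dots,\omega_0=m$.

Candidates are processed in order of starting time, with ties broken by a fixed order of the instances. Each candidate *claims* some of its links, and with them their steps, whether or not it is accepted.

Let $s$ be a step of a candidate with starting time $t$. The *load* of $s$ is the sum, over all earlier candidates active at $t$, of their bandwidth times the number of their claimed steps that interfere with $s$. The step is *closed* if its load exceeds $\theta N(s)$. A link is *open* if none of its steps is closed.

The claims are made as follows.

- **For $d\ge3$.** A segment is *good* if its bypass and (for level $j\ge1$) the two level-$j$ ramps at its ends are open. Otherwise it is *bad*. All ramps and all level-0 bypasses are claimed. The bypass of a segment of level $j\ge1$ is claimed exactly if the segment contains a bad level-$(j-1)$ segment.
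- **For $d=2$.** A segment is good if its bypass is open. All links are claimed.

> 1. Independently for each call, choose at most one pair $(i,P)$, each with probability $\varepsilon x_{iP}$.
> 2. Apply Lemma 1 to $P$ and choose a uniform offset. Keep the resulting candidate if all coordinates of both endpoints have color 0.
> 3. Process the candidates in order. For each, determine its closed steps and its claims.
> 4. Accept the candidate if all ramps of its spine are open and all segments of its spine are good. Route it at once by Lemma 3.

*Figure 1: The rounding algorithm.*

An instance passes the color test with probability at least $1-2d/(4d)=1/2$. From now on we condition on $\sigma$ and on the coin of Section 2.1. The calls then produce their candidates independently.

**Lemma 3.** *Every accepted candidate can be routed in polynomial time without violating a capacity.*

*Proof.* We unfold each segment of the spine into links. If its bypass is claimed, we use the bypass. Otherwise all its subsegments are good. We then descend the ramp at its start, unfold the subsegments recursively, and climb the ramp at its end.

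The result is a chain of claimed open links from $\{u_i\}$ to $\{v_i\}$. It uses each bypass at most once. It uses each ramp at most twice, once for each side of its mark.

Call a track *blocked* if, at time $t_i$, one of its edges carries more than $1/2$ of previously routed bandwidth. A traversal of a step runs along one line of the mesh, and earlier routes traverse each claimed step at most twice. So a step $s$ that is not closed has at most $4\theta N(s)$ blocked tracks.

Traverse an open link at random. Start at a uniform node of its first gate, and in each step give the changing coordinate a fresh uniform value. The track used in each step is uniform, and the final node is uniform and independent of the first. A link has at most $d+1$ steps, so a blocked track is met with probability at most $4\theta(d+1)=1/10$. Hence at least $9/10$ of the pairs of nodes in the two gates are joined along unblocked tracks.

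Call a node of a gate in the chain *useful* if it is joined in this way to at least $2/3$ of the next gate. At least $7/10$ of each gate except the last is useful. In particular, $u_i$ is useful. Since $2/3+7/10>1$, we can move from useful node to useful node and finally to $v_i$. We take a simple path contained in the resulting walk.

Its edges carry at most $1/2$ at time $t_i$, and they carry nothing if all bandwidths are 1. The previously routed load cannot increase after $t_i$. So the candidate fits throughout its interval. ∎

It remains to bound the probability of rejection. For the given mesh and $\varepsilon$, let $\pi_j$ be the supremum of the probability that a given level-$j$ step of a candidate is closed, conditional on its call producing that candidate. The supremum is taken over all sets of calls, fractional solutions, and outcomes of $\sigma$ and the coin.

Under this conditioning, the earlier candidates behave exactly as if the call had been deleted. We therefore always estimate loads with that call deleted. We may also count all candidates active at the relevant time, since this only increases the load.

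**Lemma 4.**

1. *For a node set $F$ and a time $t$, count the level-$j$ marks in $F$ of all candidates active at $t$, weighted by bandwidth. The expected count is at most $\varepsilon\Lambda|F|/\ell_j$.*
2. *A candidate has at most $C(r/\ell_j)\log^2(2r)$ level-$j$ marks within distance $r\ge\ell_j$ of any node.*
3. *A spine has at most two ramps and at most $C(\ell_{j+1}/\ell_j)\log^2\ell_{j+1}$ segments of level $j$.*
4. *$\pi_j\le C_j\varepsilon$.*

*Proof.* Each position is a level-$j$ mark with probability $1/\ell_j$, so (1) follows from Lemma 1(2).

For (2), each of these marks except the last starts a run of $\ell_j$ positions within distance $2r$. The runs are disjoint, so Lemma 1(1) applies.

For $j<J$, a spine has at most $2\ell_{j+1}/\ell_j$ segments of level $j$. For $j=J$, the walk has at most $Cn\log^2(2n)$ positions, and $n<\ell_{J+1}$. This gives (3).

For (4), Lemma 2 shows that all links interfering with a level-$j$ step have level at most $j'=\max(j,1)$ and are anchored within distance $6\ell_{j'}$ of its anchor. Apply (1) and Markov's inequality. ∎

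We also use the following standard Chernoff bound. If $S$ is a sum of independent variables in $[0,M]$ and $\mathbf ES\le y/6$, then
$$\Pr[S\ge y]\le2^{-y/M}.\tag{1}$$

## 3 Meshes of Dimension at Least Three

For $j\ge1$, put
$$q_j=h_j^{d^2+1},\qquad \ell_j=q_j\ell_{j-1},\qquad \rho_j=\ell_j/h_j^d .$$
Then $\rho_j\ge h_j^7$ and $\log\ell_j\le Cj^2$. A segment is bad only if one of at most $3d+1$ steps is closed. By Lemma 4(3), any given candidate is rejected with probability at most
$$\sum_{j=0}^J C\,q_{j+1}(j+1)^4\,\pi_j.\tag{2}$$
We show that $\pi_j\le e^{-h_j}$ from some constant level on.

### 3.1 A Tail Inequality

Through its alternatives, one call may be able to influence many parts of the mesh. Any one of its candidates, however, influences only few. The next lemma covers this situation.

**Lemma 5.** *Let $X_1,\dots,X_m$ be independent with finite ranges, each equal to a value $\emptyset$ with probability at least $\nu>0$. Let finitely many variables $Z_z\in[0,1]$ be functions of them. Suppose that for each $c$ and each value $w$ there is a set of at most $K$ indices such that switching $X_c$ from $\emptyset$ to $w$ never changes any $Z_z$ with $z$ outside this set. Then*
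$$\Pr\Big[\sum_z Z_z\ge y\Big]\le\exp\Big(-\frac{\nu}{4K}\Big(y-2\sum_z\mathbf EZ_z\Big)\Big).$$

*Proof.* Reveal the variables one at a time, and let $M_z$ be the current conditional expectation of $Z_z$. Put $\psi(x)=2x-x^2$ and $\Phi=\sum_z\psi(M_z)$. Initially $\Phi\le2\sum_z\mathbf EZ_z$. At the end $\Phi\ge\sum_zZ_z$.

Consider revealing $X_c$, conditional on the past. Write $M_z(w)$ for the new value if $X_c=w$. Let
$$a_z=M_z(X_c)-M_z(\emptyset),\qquad V=\sum_z\operatorname{Var}a_z.$$
Since $\psi$ is quadratic, the change $\Delta\Phi$ has mean $-V$. It differs by a constant from
$$D=\sum_z\big(\psi(M_z(X_c))-\psi(M_z(\emptyset))\big).$$
This sum has at most $K$ nonzero terms. So $|D|\le K$ and $D^2\le4K\sum_za_z^2$.

We have $a_z=0$ with probability at least $\nu$. By Cauchy–Schwarz, $\mathbf Ea_z^2\le\operatorname{Var}(a_z)/\nu$. Hence $\operatorname{Var}D\le4KV/\nu$.

Let $\lambda=\nu/(4K)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
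$$\mathbf Ee^{\lambda\Delta\Phi}\le\exp(-\lambda V+\lambda^2\cdot4KV/\nu)=1.$$
Thus $e^{\lambda\Phi}$ is a supermartingale, and Markov's inequality finishes the proof. ∎

### 3.2 Ramps and Bypasses

**Lemma 6.** *Let all bandwidths be at most $\beta\le1$. A step $s$ of a level-$j$ ramp that interferes only with level-$j$ ramps is closed with probability at most $2^{-\theta N(s)/(C\beta j^4)}$. For all $j$ above some constant, every step of a level-$j$ ramp is closed with probability at most $e^{-h_j}$.*

*Proof.* Let $s$ have direction $a$ and anchor $v$. For $k\ne a$, let $A_k$ be the block from which its $k$-th factor is taken. Then
$$N(s)\ge h_j^{-(d-1)}\prod_{k\ne a}|A_k|.$$

The anchor of an interfering ramp has its $k$-th coordinate in $A_k$ for all $k\neq a$, and its $a$-th coordinate within $4\rho_j$ of $v_a$. There are at most $9\rho_jh_j^{d-1}N(s)$ such nodes. By Lemma 4(1), the expected load is at most
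$$9\Lambda\rho_jh_j^{d-1}N(s)/\ell_j=9\Lambda N(s)/h_j\le\theta N(s)/6 .$$
All ramps are claimed, so the calls contribute independently. By Lemma 4(2), each contributes at most $C\beta j^4$. Now apply (1).

For $j\ge2$, Lemma 2 shows that only level-$j$ ramps interfere, and $N(s)\ge\rho_{j-1}/h_j\ge h_j^2$. This gives the second statement. ∎

The claims of a candidate depend on earlier candidates, whose claims depend on still earlier ones. The next lemma shows that this dependence is local in space.

**Lemma 7.** *Let $j\ge1$. Adding or deleting another candidate whose walk stays farther than $20\ell_j$ from the anchor of a level-$j$ link does not change whether that link is open.*

*Proof.* We show by induction that distance $r_j$ suffices, where $r_0=6\ell_1$ and $r_j=r_{j-1}+7\ell_j$. Note that $r_j\le20\ell_j$ for $j\ge1$.

By Lemma 2, ramps and level-0 bypasses interfere only with links that are always claimed. Those links are anchored within distance $6\ell_{\max(j,1)}\le r_j$.

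A bypass of level $j\ge1$ interferes only with level-$j$ bypasses anchored within distance $6\ell_j$. Whether they are claimed depends only on level-$(j-1)$ links anchored within distance $7\ell_j$. The induction hypothesis applies to those links. ∎

**Lemma 8.** *There is a constant $j_0$ such that, for $j_0\le j\le J$, the bound $\pi_{j-1}\le e^{-h_{j-1}}$ implies $\pi_j\le e^{-h_j}$.*

*Proof.* Ramps are covered by Lemma 6. Let $s$ be a step of a level-$j$ bypass anchored at $v$, for a candidate starting at time $t$. Write $h=h_j$, $q=q_j$ and $\ell=\ell_{j-1}$. Then
$$N(s)\ge(\rho_j/h)^{d-1}=\ell^{d-1}q^{d-1}/h^{d^2-1}.$$

Cover the nodes within distance $7\ell_j$ of $v$ by at most $(16q)^d$ *cells* of a grid of cubes of side $\ell$. For a cell $z$, consider the candidates active at $t$. Let $U_z$ count their level-$(j-1)$ segments anchored in $z$, weighted by bandwidth. Let $Y_z$ count only the bad ones.

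Every claimed bypass that interferes with $s$ contains a bad subsegment anchored in one of the cells. Distinct bypasses of a candidate have distinct subsegments. So the load of $s$ is at most $(d+1)\sum_zY_z$.

*Truncation.* Put $M=6\Lambda\ell^{d-1}$. By Lemma 4, $\mathbf EU_z\le M/6$, and each call contributes at most $Cj^4$ to $U_z$. By (1), the probability that some $U_z$ exceeds $M$ is at most
$$(16q)^d\,2^{-M/(Cj^4)}.$$
This is at most $e^{-h}/2$ for large $j$, because $\ell\ge h_{j-1}^{10}$. Outside this event, $Y_z=MZ_z$ for all $z$, where $Z_z=\min(1,Y_z/M)$.

*Expectation.* Given its candidate, a level-$(j-1)$ segment is bad with probability at most $(3d+1)\pi_{j-1}$. Hence $\mathbf EZ_z\le(3d+1)\pi_{j-1}$. For large $j$,
$$2\sum_z\mathbf EZ_z\le2(16q)^d(3d+1)e^{-h/4}\le1.$$

*Influence.* By Lemma 7, a candidate can affect $Z_z$ only if its walk comes within distance $21\ell$ of $z$. Then $z$ lies within distance $22\ell$ of a level-$(j-1)$ mark of the candidate, or of its first node if it has no such mark.

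The relevant marks lie within distance $8\ell_j$ of $v$, and each is close to at most $C$ cells. By Lemma 4(2), a candidate affects at most $K=Cqj^4$ of the variables $Z_z$.

*Conclusion.* If all $U_z\le M$ and $s$ is closed, then $\sum_zZ_z\ge y$, where
$$y=\frac{\theta N(s)}{(d+1)M}\ge\frac{q^{d-1}}{Ch^{d^2-1}}.$$
Since $d\ge3$,
$$\frac yK\ge\frac{q^{d-2}}{Ch^{d^2-1}j^4}\ge\frac{h^2}{Cj^4}.\tag{3}$$
Apply Lemma 5, with $X_c$ the candidate produced by call $c$ and $\nu=1-\varepsilon\ge1/2$. It gives
$$\Pr\Big[\sum_zZ_z\ge y\Big]\le\exp\big(-h^2/(Cj^4)\big),$$
which is at most $e^{-h}/2$ for large $j$. Adding the two failure probabilities proves the lemma. ∎

### 3.3 Arbitrary Bandwidths

The series $\sum_jq_{j+1}(j+1)^4e^{-h_j}$ converges. Choose a constant $j_1\ge j_0$ such that the terms of (2) with $j\ge j_1$ sum to at most $1/4$ when $\pi_j$ is replaced by $e^{-h_j}$.

By Lemma 4(4), we can then choose a constant $\varepsilon>0$ with two properties. The terms with $j<j_1$ sum to at most $1/4$, and $\pi_{j_1-1}\le e^{-h_{j_1-1}}$ if that level exists. Lemma 8 gives $\pi_j\le e^{-h_j}$ for all levels $j\ge j_1$.

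Every candidate is therefore accepted with probability at least $1/2$. Including the coin and the color test, instance $i$ is accepted with probability at least $\varepsilon x_i/8$.

**Theorem 1.** *For every fixed $d\ge3$, unit-GCA in $d$-dimensional meshes has a randomized constant-factor approximation algorithm. The linear programming relaxation has constant integrality gap.*

### 3.4 Small Bandwidths

Now let all capacities lie in $[1,R]$, and fix $0<\eta<1/10$. Suppose that all bandwidths are at most $\beta\le\eta/2$. Put
$$\theta=\frac{\eta}{40(d+1)},\qquad\Lambda=8dR,\qquad\varepsilon=1-6\eta,$$
and define $H$ and the sequences from these values as before. Constants may now depend on $R$ and $\eta$, but not on $\beta$. We make three changes to the algorithm.

- The coin and the color test are omitted, and $G_0(v)=\{v\}$ for every node $v$. The level-0 blocks are singletons.
- The capacity of each edge is split into three layers. Level-0 bypasses use a layer of size $B(e)-2\eta$. Level-1 ramps use a layer of size $\eta$. All other links use a third layer, also of size $\eta$. Steps interfere only within a layer.
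- A level-0 step on edge $e$ is closed if its load exceeds $B(e)-3\eta$.

Lemma 3 remains valid. A level-0 step that is not closed has room for the candidate. In the other two layers, call a track blocked if one of its edges carries more than $\eta/2$ in that layer. A step that is not closed then has at most $4\theta N(s)/\eta$ blocked tracks, which is the same fraction as before. Each edge of the final simple path is charged to one layer in which the route uses it.

Lemmas 1, 4(1)–(3) and 6–8 hold with the same proofs, using $\nu=6\eta$ in Lemma 8. Lemma 6 now covers level 1 as well. It remains to replace Lemma 4(4). We claim that, for each fixed $j$, $\pi_j\to0$ as $\beta\to0$, uniformly in $n$.

- **Level 0.** Shortcutting adds at most $4d\Lambda/H\le\eta$ to the load of an edge. So the expected load of a step is at most $(1-6\eta)(B(e)+\eta)\le B(e)-5\eta$. The calls contribute independently, each at most $C\beta$. By Chebyshev's inequality, $\pi_0\le C\beta$.
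- **Ramps.** The claim follows from Lemma 6.
- **Bypasses of level $j\ge1$.** As in the proof of Lemma 8, the expected load of a step is at most $(d+1)\sum_z\mathbf EY_z\le C_j\pi_{j-1}$. The claim follows by Markov's inequality and induction.

Choose $j_1$ as in Section 3.3, with $\eta/2$ in place of $1/4$. Then choose $\beta$ small enough to handle the levels below $j_1$. The bound (2) is now at most $\eta$, so instance $i$ is accepted with probability at least $(1-7\eta)x_i$.

**Theorem 2.** *For all $d\ge3$, $R\ge1$ and $\delta>0$ there is a $\beta>0$ with the following property. GCA in $d$-dimensional meshes with capacities in $[1,R]$ and bandwidths at most $\beta$ has a randomized $(1+\delta)$-approximation algorithm, relative to the linear programming relaxation.*

## 4 Two-Dimensional Meshes

For $d=2$, the first bound in (3) no longer grows with $q$. A few long paths can form a wall that forces a constant fraction of the crossing traffic onto bypasses. We therefore claim all links and keep the number of levels very small. Return to the constants of Section 2, and put
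$$\rho_j=\ell_j,\qquad \ell_1=2^{20},\qquad \ell_{j+1}=2^{\ell_j^{1/4}}\quad(j\ge1).$$
Then $h_j\le\ell_j$ for $j\ge1$, and $L=O(\log^*n)$.

Each color $k\in\{1,\dots,2L\}$ contains a residue class modulo $32L$. Every level-$j$ block with $j\ge1$ contains both colors of its level. Hence each of these two colors fills at least a $1/(64L)$ fraction of the block, as well as at least a $1/h_j$ fraction.

Let $\varepsilon=\varepsilon_0/L$ for a small constant $\varepsilon_0$.

**Lemma 9.** *For $j\ge2$, a step of a level-$j$ ramp is closed with probability at most $2^{-\ell_{j-1}^{1/2}/(C4^j)}$. A step of a level-$j$ bypass is closed with probability at most $2^{-\ell_j/(C4^j\log^2\ell_j)}$.*

*Proof.* Let $s$ be the first step of a level-$j$ ramp. Its second coordinate ranges over the home-colored numbers of a level-$(j-1)$ block $A$, so $N(s)\ge|A|/(64L)$. By Lemma 2, only first steps of level-$j$ ramps interfere with it. Their anchors lie in a set of at most $9\ell_j|A|$ nodes. By Lemma 4(1), the expected load is at most $9\varepsilon\Lambda|A|\le C\varepsilon_0N(s)$.

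Every other level-$j$ step has $N(s)\ge\ell_j/(64L)$. It interferes only with level-$j$ links anchored within distance $6\ell_j$. Its expected load is at most $C\varepsilon\ell_j\le C\varepsilon_0N(s)$.

For small $\varepsilon_0$, both expectations are at most $\theta N(s)/6$. All links are claimed, so the calls contribute independently. By Lemma 4(2), each contributes at most $C\log^2\ell_j=C\ell_{j-1}^{1/2}$.

Finally, $N(s)\ge\ell_{j-1}/h_j$ for ramps and $N(s)\ge\ell_j/h_j$ for bypasses. The lemma follows from (1). ∎

By Lemma 4(3), at level $j\ge2$ a spine has at most two ramps and at most $C2^{\ell_j^{1/4}}$ segments. Multiplying these numbers by the bounds of Lemma 9 gives a convergent series. So the levels from some constant $j_1$ on cause rejection with probability at most $1/4$.

By Lemma 4(4), the same holds for the levels below $j_1$ once $\varepsilon_0$ is small enough. Instance $i$ is thus accepted with probability at least $\varepsilon_0x_i/(8L)$.

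**Theorem 3.** *Unit-GCA in the $n\times n$ mesh has a randomized $O(\log^*n)$-approximation algorithm. The linear programming relaxation has integrality gap $O(\log^*n)$.*

## 5 Tori and Stochastic Arrivals

Consider a fractional solution in a torus with unit capacities. Replace each wrap-around edge by the rest of its cycle, and halve all variables. After loops are removed, this is a feasible fractional solution in the mesh. Conversely, every solution in the mesh is feasible in the torus.

**Corollary 1.** *Theorems 1 and 3 also hold for tori.*

Next, suppose that the calls arrive at known times. The set $S$ of alternatives of each call is drawn independently from a known, explicitly listed distribution. All alternatives start on arrival, and the call must be decided and routed immediately.

Introduce separate instances for each possible set $S$ of each call. Require that their variables sum to at most $\Pr[S]$. The acceptance probabilities of the optimal off-line solution are feasible for this linear program, so its value bounds the expected optimum.

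When $S$ appears, choose its pair $(i,P)$ with probability $\varepsilon x_{iP}/\Pr[S]$. The calls then produce independent candidates with exactly the distribution of Figure 1. Steps 3 and 4 use only earlier candidates, so they can be carried out on-line.

**Corollary 2.** *In this stochastic model, and under their respective assumptions, the ratios of Theorems 1–3 are achieved by on-line algorithms against the expected off-line optimum.*

## 6 Conclusion

In unit-capacity meshes of fixed dimension at least three, advance reservations with alternatives can be approximated within a constant factor. If bandwidths are below a suitable constant, almost the whole fractional profit can be obtained. We have not optimized the constants, and they are far too large for practical use.

For the two-dimensional mesh we fall short of a constant ratio, and we do not know whether the integrality gap there is bounded. Our method also does not apply to lines and trees, which have no room for bypasses. It would be interesting to determine which other networks have enough parallel routes to make the gap constant.
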